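\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}

\title{A Short Average-Case Analysis of\\ a High-Dimensional Sparse Fourier Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi, Christlieb and Wang state that, outside a worst-case scenario, their parallel
projection algorithm recovers a random $k$-sparse signal in $d$ dimensions with
$\Theta(dk\log k)$ runtime and $\Theta(dk)$ samples on average, with exponential tail
bounds. Their argument combines an occupancy Markov chain with Karp's theorem on
probabilistic recurrences.

We replace both by one elementary estimate, which also gives sharper tails. The statement
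is false when read literally, as we show by examples. We prove it, for all $d$ and all
bandwidths $N\ge5k$, when the sample length is the first admissible prime and the worst
case is defined by collisions of both kinds met by the algorithm. For $d\ge15\log k$ we
also obtain the average costs of the printed pseudocode under the purely geometric
hypothesis.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

The Fast Fourier Transform (FFT) of a signal with bandwidth $N$ in each of $d$ variables
needs $N^d$ samples, which is out of reach even for moderate $d$. When only $k$
frequencies are present, sparse Fourier algorithms aim at a cost governed by $k$ instead.

In one dimension, randomized sublinear algorithms were given in \cite{GGIMS,HIKP} and a
deterministic one in \cite{Iwen}. The phase-shift method of Lawlor, Wang and Christlieb
\cite{LWC} sorts frequencies into bins modulo a prime and reads off those which are alone
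in their bins. In two dimensions, \cite{Ghazi} treats random supports by alternating
between rows and columns. Choi, Christlieb and Wang \cite{CCW} extended the phase-shift
method to $d$ dimensions by cycling through the coordinate axes. Their main result
\cite[Theorems 2 and 3]{CCW} concerns the runtime $T$ and the number of samples $S$ on a
random signal. It asserts that, if $N\ge5k$ and there is no worst-case scenario, then
\begin{align}
\E[T]&=\Theta(dk\log k), &
\Prob[T>\Theta(dk\log k)+t\,dk\log k]&\le5^{-t},\label{eq:claimT}\\
\E[S]&=\Theta(dk), &
\Prob[S>\Theta(dk)+t\,dk]&\le5^{-t}.\label{eq:claimS}
\end{align}

The argument in \cite{CCW} takes the average number of isolated frequencies from a Markov
chain computation in \cite[Section 4.3]{LWC}, and then applies Karp's theorem
\cite{Karp}. The later paper \cite{CCW2} relies on this analysis, and we know of no
other. It leaves two obstacles. First, the occupancy computation concerns independent
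frequencies, whereas those left after an iteration are dependent. Second, excluding the
worst case changes the distribution of the signal.

In this paper we bound one exponential moment of the total work. During the first $d$
iterations every projection uses a new coordinate, which removes the first obstacle.
Conditioning costs at most a factor $e^k$ in the moment, which removes the second. The
whole probabilistic argument is Lemma~\ref{lem:main} followed by Markov's inequality. No
recurrence theorem or occupancy formula is needed.

The tools are standard. Exponential supermartingales were used in place of Karp's theorem
by Wang et al.\ \cite[Proposition 3.2]{WSF}; see also \cite{CD} for an earlier elementary
treatment of such recurrences. Counting balls which land in occupied bins is folklore,
and our bound on the number of iterations is the usual first moment argument
\cite{Aspnes}.

The statement itself needs care. The paper \cite{CCW} gives two rules for choosing the
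prime, and it does not say whether collisions modulo that prime belong to the worst-case
scenario. Our results are as follows.
\begin{itemize}
\item If these collisions are counted and the first admissible prime is used, then
\eqref{eq:claimT} and \eqref{eq:claimS} hold for all $d$, $N\ge5k$ and $t\ge0$
(Theorems~\ref{thm:T} and~\ref{thm:S}). For large $k$ the deviation terms improve by
factors of order $\log k$ and $k$. For bounded $k$ a constant is needed in front of $t$.
\item If they are not counted, or if the prime rule of the pseudocode is used, then the
statement is false (Proposition~\ref{prop:false}). For the pseudocode rule we prove the
expectations, and the tails for $t\le ck/\log k$ (Theorem~\ref{thm:P}).
\item Counting these collisions strengthens the hypothesis. We remove the strengthening
from the expectation bounds when $d\ge15\log k$ (Theorem~\ref{thm:weak}). For smaller $d$
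we have not been able to remove it.
\end{itemize}

\section{PRELIMINARIES}\label{sec:prelim}

Throughout, $k\ge2$, $N\ge5k$, logarithms are natural, and $C,c$ denote positive absolute
constants which may change from line to line.

\subsection{Review of the Parallel Projection Algorithm}

Let $\Omega=[-N/2,N/2)\cap\mathbb Z$. As in \cite{LWC,CCW}, a random signal is
\[
f(\mathbf t)=\sum_{j=1}^k a_je^{2\pi\ii\,\mathbf w_j\cdot\mathbf t},
\]
where the $\mathbf w_j$ are uniform on $\Omega^d$, the $a_j$ are uniform on the unit
circle, and all are independent. Each hypothesis below excludes repeated frequencies, so
drawing them without replacement gives the same conditional distribution. Arithmetic and
comparisons are exact, and a sample costs one unit of time.

We recall the procedure \textsc{MultiPhaseshift} of \cite{CCW} with $d_1=1$, $d_2=d$ and
a shift $0<\epsilon\le1/N$. Let $A_i$ index the frequencies not yet recovered at the
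start of iteration $i$, and let $k_i=|A_i|$, so that $k_1=k$. The iteration takes the
axis $m=m_i=(i\bmod d)+1$ and a prime $p=p_i\ge5k_i$. It samples $f$ at the points
$(\ell/p)\mathbf e_m$, $0\le\ell<p$, and at their shifts by
$\epsilon\mathbf e_1,\dots,\epsilon\mathbf e_d$. Applying FFTs and subtracting the
recovered terms gives
\[
F_n[h]=p\sum_{j\in A_i,\ w_{jm}\equiv h\ (\mathrm{mod}\ p)}a_je^{2\pi\ii\epsilon w_{jn}},
\qquad 0\le n\le d,
\]
where $w_{j0}=0$. Bin $h$ is accepted if $|F_0[h]|=\dots=|F_d[h]|\ne0$.

A bin containing only $j$ is accepted, and yields $a_j=F_0[h]/p$ and
$w_{jn}=\operatorname{Arg}(F_n[h]/F_0[h])/(2\pi\epsilon)$. Suppose instead that it
contains $j$ and $l$ with $w_{jn}\ne w_{ln}$. Then $|F_n[h]|^2-|F_0[h]|^2$ is a
trigonometric polynomial in the random phases, in which $a_j\overline{a_l}$ has
coefficient $p^2(e^{2\pi\ii\epsilon(w_{jn}-w_{ln})}-1)\ne0$. It vanishes with probability
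zero, and there are only finitely many possible bin contents. Thus, for distinct
frequencies, almost surely
\begin{equation}\label{eq:process}
A_{i+1}=\{j\in A_i:\ w_{jm_i}\equiv w_{lm_i}\ (\mathrm{mod}\ p_i)
\text{ for some }l\in A_i\setminus\{j\}\}.
\end{equation}
From now on we take \eqref{eq:process} as the definition of the sets $A_i$. Let
$r\le\infty$ be the number of iterations, and let $W=k_1+\dots+k_r$.

Iteration $i$ uses between $dp_i$ and $2dp_i$ samples. Its FFTs, sorting and tests take
time $\Theta(dp_i\log p_i)$, since an FFT of any length $p$ costs $\Theta(p\log p)$
\cite{Bluestein}. The subtraction takes time $O(dk)$ when it is done on the bins, as in
\cite{HIKP}, because each recovered term changes one entry of each $F_n$. The first
iteration alone gives
\begin{equation}\label{eq:lower}
S\ge5dk,\qquad T\ge c\,dk\log k.
\end{equation}

\subsection{Choice of Primes and Worst Case Scenario}

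Two rules for the prime appear in \cite{CCW}.
\begin{itemize}
\item[(F)] $p_i$ is the first prime $\ge5k_i$. This is the rule in the verbal description
of the algorithm, and in the adaptive algorithm of \cite{LWC}. It gives the cost per
iteration assumed in the analysis of \cite{CCW}.
\item[(P)] $p_i$ is the $i$-th prime $\ge5k_i$. This is the rule in the pseudocode.
\end{itemize}
Under (F), Bertrand's postulate gives $p_i\le10k_i$, and so
\begin{equation}\label{eq:costF}
T\le Cd\,(W\log k+kr),\qquad S\le20\,dW.
\end{equation}
For (P) we use Chebyshev's bounds: there are $O(x/\log x)$ primes below $x$, and the
$n$-th prime is $O(n\log2n)$. They give $p_i\le C(k_i+i\log2i)$, and so
\begin{equation}\label{eq:costP}
T\le Cd\,(W\log k+kr+r^2\log^22r),\qquad S\le Cd\,(W+r^2\log2r).
\end{equation}

In \cite[Section 2.2]{CCW} the worst case is the situation in which each parallel
projection has a collision. Section 3.1 of that paper distinguishes two kinds of
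collision: equal entries, and different entries which are congruent modulo $p$. We count
both. Thus \emph{no worst-case scenario} means that the projections onto the $d$ axes, as
the algorithm performs them in turn, do not all have a collision. This is the event
\[
G=\{r\le d\}.
\]
We will see that $G$ fails with probability at most $k(2/5)^d$, which is below
$2\cdot10^{-5}$ for $d=20$ and $k=2^{10}$. When $d$ is much smaller than $\log k$,
however, $G$ can be a rare event.

The examples in \cite{CCW} involve only equal entries. We say that there is a
\emph{geometric worst case} if, for some nonempty set $B$ of indices and every axis, each
member of $B$ has the same entry on that axis as another member of $B$. No member of such
a set is ever recovered, so $G$ excludes a geometric worst case. We return to this weaker
hypothesis in Section~\ref{sec:hyp}.

\section{ANALYSIS}\label{sec:analysis}

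The costs depend only on $W$ and $r$. The following lemma controls both, under either
rule for the primes.

\begin{lemma}\label{lem:main}
We have $\Prob[r>n]\le k(2/5)^n$ for integers $0\le n\le d$, and
$\E[e^{W/10}\mid G]\le e^{3k/2}$.
\end{lemma}

\begin{proof}
Fix $i\le d$ and condition on all entries on the axes $m_1,\dots,m_{i-1}$. This
determines $A_1,\dots,A_i$ and $p_i$, while the entries on the new axis $m_i$ remain
independent and uniform. If $k_i\ge1$, a frequency falls into any given bin with
probability at most $1/p_i+1/N\le2/(5k_i)$.

Drop the $k_i$ frequencies into their bins one at a time, and let $Y$ count those which
land in an occupied bin. A bin with $b\ge2$ members contributes $b$ to $k_{i+1}$ and
$b-1$ to $Y$, so $k_{i+1}\le2Y$. Whatever the earlier frequencies did, the $\ell$-th one
is counted with probability at most $q_\ell=2(\ell-1)/(5k_i)$. Since
$\sum_\ell q_\ell\le k_i/5$, the conditional expectations satisfy
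\begin{equation}\label{eq:step}
\E_i[k_{i+1}]\le\tfrac25k_i,\qquad
\E_i[e^{k_{i+1}/2}]\le\prod_\ell\bigl(1+(e-1)q_\ell\bigr)\le e^{2k_i/5}.
\end{equation}
Both bounds also hold when $k_i=0$.

The first bound gives $\Prob[r>n]\le\E[k_{n+1}]\le k(2/5)^n$. Since
$\frac1{10}+\frac25=\frac12$, the second shows that the mean of
\[
\exp\Bigl(\frac{k_1+\dots+k_{i-1}}{10}+\frac{k_i}2\Bigr)
\]
does not increase for $i=1,\dots,d+1$. This variable equals $e^{k/2}$ at $i=1$, and on
$G$ it equals $e^{W/10}$ at $i=d+1$. Hence $\E[e^{W/10}\mathbf 1_G]\le e^{k/2}$.
Finally, $G$ holds if $Y=0$ in the first iteration, so
$\Prob[G]\ge\prod_\ell(1-q_\ell)\ge(3/5)^k\ge e^{-k}$.
\end{proof}

We now obtain the runtime and the sampling complexity. In Theorems~\ref{thm:T}--\ref{thm:P}
probabilities and expectations are conditional on $G$.

\begin{theorem}\label{thm:T}
Let $N\ge5k$, use rule \textup{(F)}, and suppose that there is no worst-case scenario.
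Then $\E[T]=\Theta(dk\log k)$ and, for every $t\ge0$,
\[
\Prob[T>C\,dk\log k+C\,t\,dk]\le5^{-t}.
\]
\end{theorem}

\begin{theorem}\label{thm:S}
Under the same assumptions, $\E[S]=\Theta(dk)$ and, for every $t\ge0$,
\[
\Prob[S>400\,dk+400\,t\,d]\le5^{-t}.
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:T} and~\ref{thm:S}]
By Lemma~\ref{lem:main} and Markov's inequality,
\[
\Prob[W>20(k+t)\mid G]\le e^{-k/2-2t}\le\tfrac12\,5^{-t}.
\]
Conditioning on $r\le d$ can only decrease the upper tail of $r$, and makes it zero from
$d$ on. So $\Prob[r>n\mid G]\le k(2/5)^n$ for every integer $n\ge0$. For
$n=\lfloor2\log k+2t+2\rfloor$ this is at most $\frac12\,5^{-t}$, because
$(2/5)^2<1/5$. Therefore, with conditional probability at least $1-5^{-t}$,
\begin{equation}\label{eq:good}
W\le20(k+t)\qquad\text{and}\qquad r\le2\log k+2t+2.
\end{equation}
Substituting into \eqref{eq:costF} gives both tail bounds. Integrating them over $t$
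bounds the expectations from above, and \eqref{eq:lower} bounds them from below.
\end{proof}

Once $k$ exceeds an absolute constant, these theorems imply \eqref{eq:claimT} and
\eqref{eq:claimS} exactly as written. For the remaining $k$ they give the same
inequalities with an absolute constant in front of $t$. The rule of the pseudocode needs
no further probability.

\begin{theorem}\label{thm:P}
Let $N\ge5k$, use rule \textup{(P)}, and suppose that there is no worst-case scenario.
Then $\E[T]=\Theta(dk\log k)$ and $\E[S]=\Theta(dk)$. For every $t\ge0$, with probability
at least $1-5^{-t}$,
\[
T\le Cd\bigl(k\log k+tk+t^2\log^2(t+2)\bigr),\qquad
S\le Cd\bigl(k+t^2\log(t+2)\bigr).
\]
In particular, \eqref{eq:claimT} and \eqref{eq:claimS} hold for $0\le t\le ck/\log k$.
\end{theorem}

\begin{proof}
Substitute \eqref{eq:good} into \eqref{eq:costP}, integrate over $t$, and use
\eqref{eq:lower}. If $t\le ck/\log k$ with $c$ small and $k$ large, the terms involving
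$t$ total at most $t\,dk\log k$ and $t\,dk$, respectively. If $k$ is bounded, then so is
$t$, and they are absorbed by the leading terms.
\end{proof}

\section{ROLE OF THE ASSUMPTIONS}\label{sec:hyp}

This section is not needed for Theorems~\ref{thm:T}--\ref{thm:P}. We first show that the
literal statement fails, and then weaken the hypothesis $G$ in high dimensions.

\subsection{Failure of the Literal Statement}

\begin{proposition}\label{prop:false}
\begin{enumerate}
\item[(a)] Use \textup{(F)}, let $N\ge10k^2$, and exclude only the geometric worst case.
Then $\E[T]=\E[S]=\infty$.
\item[(b)] Use \textup{(P)}, and fix any $k\ge2$, any $N\ge5k$ and any constants in the
$\Theta$ terms. Then the tail bounds in \eqref{eq:claimT} and \eqref{eq:claimS} fail for
some $d$ and $t$, whether we condition on $G$ or exclude only the geometric worst case.
\item[(c)] Use \textup{(F)}, let $k=2$, and condition on $G$. Then the tail bound in
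\eqref{eq:claimS}, with coefficient $1$ in front of $t$, fails for some $d$ and $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $N\ge kp_1$, with positive probability the $k$ entries on each axis are
distinct and congruent modulo $p_1$. There is then no geometric worst case, but nothing
is recovered and the prime never changes.

(b) Let $d\ge n\ge k$, and let $\pi_i$ be the $i$-th prime $\ge5k$. Some residue class
modulo $\pi_i$ has probability at least $1/\pi_i$, and the first $n$ axes are
independent. So all frequencies share a bin in each of the first $n$ iterations with
probability at least
\[
\prod_{i\le n}\pi_i^{-k}\ge e^{-Ckn\log n}.
\]
In that case $T\ge S\ge d\sum_{i\le n}\pi_i\ge dn^2$. Put $t=n^{3/2}$. For large $n$, the
number $dn^2$ exceeds both thresholds, and $e^{-Ckn\log n}>2\cdot5^{-t}$. Now take $d$ so
large that $k(2/5)^d<5^{-t}$. By Lemma~\ref{lem:main}, the intersection of our event with
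$G$ has probability greater than $5^{-t}$. Conditioning on an event containing $G$ can
only increase this probability.

(c) The prime is $11$ in every iteration. For $n\le d$, the two frequencies collide in
each of the first $n$ iterations with probability at least $11^{-n}$, and then
$S\ge11dn$. Put $t=5n$, so that $t\,dk=10dn$ and $11^{-n}>2\cdot5^{-t}$. Take $n$ large
and then $d$ large, as in (b).
\end{proof}

\subsection{The Weakest Hypothesis in High Dimensions}

Under (P), let $H$ be the event that there is no geometric worst case. Under (F), in view
of Proposition~\ref{prop:false}(a), let $H$ be the event that the algorithm halts. In
both cases $G\subseteq H$, and the algorithm never halts outside $H$. Since
$\Prob[G^c\mid H]\le\Prob[G^c]$, all the tail bounds of Section~\ref{sec:analysis} hold
conditionally on $H$, for every $d$, with $5^{-t}+k(2/5)^d$ in place of $5^{-t}$.

For the expectations we need a crude bound on the length of a run. It comes from counting
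prime divisors of differences, as in \cite{Iwen} and \cite[Lemma 2.3]{LWC}.

\begin{theorem}\label{thm:weak}
Let $N\ge5k$ and $d\ge15\log k$. Under either rule, $\E[T\mid H]=\Theta(dk\log k)$ and
$\E[S\mid H]=\Theta(dk)$.
\end{theorem}

\begin{proof}
Put $M=dk^2$. We claim that
\begin{equation}\label{eq:long}
\Prob[H\cap\{r>n\}]\le Cn^32^{-\sqrt n}\qquad\text{for }n\ge M^2.
\end{equation}
Under (F), a run with $d$ consecutive fruitless iterations repeats them forever. So
$r\le dk$ on $H$, and the claim is immediate.

Under (P), the first $n$ primes used are at most $x=Ckn^2$. Let $g$ be the largest number
of primes $\le x$ which divide one nonzero difference $w_{jm}-w_{lm}$. On
$H\cap\{r>n\}$, split the first $n$ iterations into at most $k$ stretches on which $A_i$
is constant. Within a stretch the primes are distinct, and by $H$ some $j\in A_i$ differs
on some axis $m$ from all other members of $A_i$. At most $(k-1)g$ of these primes divide
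one of the corresponding differences, and any other iteration on axis $m$ recovers $j$.
So the stretch has length at most $d((k-1)g+1)$, whence $n\le M(g+1)$.

A given difference is a nonzero multiple of $q$ with probability at most
$(\lceil N/q\rceil-1)/N\le1/q$. An integer with $g$ prime divisors $\le x$ has $2^g$
squarefree divisors composed of such primes. Summing over these divisors and over the at
most $M$ differences gives
\[
\E[2^g\mathbf 1_H]\le M\prod_{p\le x}\Bigl(1+\frac1p\Bigr)
\le M\prod_{2\le a\le x}\Bigl(1+\frac1a\Bigr)\le Mx,
\]
where $p$ runs over primes and $a$ over integers. By Markov's inequality,
$\Prob[H\cap\{r>n\}]\le Mx\,2^{1-n/M}$, which proves \eqref{eq:long}.

By \eqref{eq:long} and Lemma~\ref{lem:main},
\[
\E[r^3\mathbf 1_{H\setminus G}]\le M^6\,\Prob[G^c]+C\le d^6k^{13}(2/5)^d+C.
\]
This is bounded, because $k^{13}\le e^{13d/15}$ and $13/15<\log(5/2)$. Since $W\le kr$,
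\eqref{eq:costF} and \eqref{eq:costP} give $T\le Cr^3dk\log k$ and $S\le Cr^3dk$. Also
$\Prob[H]\ge\Prob[G]\ge1/2$, so for $X=T$ and $X=S$,
\[
\E[X\mid H]\le\E[X\mid G]+2\,\E[X\mathbf 1_{H\setminus G}].
\]
Theorems~\ref{thm:T}--\ref{thm:P} and \eqref{eq:lower} complete the proof.
\end{proof}

\section{CONCLUSION}

The one-step estimate \eqref{eq:step} gives the average runtime, the average number of
samples and the tail bounds of the parallel projection algorithm. It applies in every
dimension once the worst case includes collisions modulo the sample length. The literal
statement in \cite{CCW} is false, but the average costs of its pseudocode are correct
under the geometric hypothesis when $d\ge15\log k$.

Whether those average costs remain correct under the geometric hypothesis for
$d<15\log k$ is not settled here. In that range the algorithm may return to axes which it
has already used. Neither our argument nor that of \cite{CCW} controls the resulting
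dependence.

\end{document}
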